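# Testing Conditional Distributional Treatment Effects on a Budget: Only the Outcome Model Saves Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust kernel test of Jain and Luedtke (2026) is sensitive to conditional distributional treatment effects of size $n^{-1/2}$, but it reads all $n^2$ entries of the covariate Gram matrix. We determine, up to logarithmic factors, how many entries any test needs to keep this sensitivity uniformly over distributions. Suppose the propensity and outcome models have errors $n^{-\tau}$ and $n^{-\gamma}$, with $\tau+\gamma\ge 1/2$ and $\gamma<1/2$. Then the answer is
$$n^{\min\{4/3,\ 3/2-\gamma\}}.$$
Knowing the propensity score saves nothing, and the outcome model begins to help at $\gamma=1/6$. The lower bound covers randomized tests that choose their entries adaptively, and it rules out Nyström approximations of polylogarithmic rank. A nonadaptive multilevel Nyström test matches it for every bounded kernel.

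## 1. Introduction

A treatment can change the conditional law of an outcome while leaving its conditional mean fixed. Park et al. (2021) measure such changes with conditional mean embeddings. Jain and Luedtke (2026) smooth the difference of these embeddings with a covariate kernel, which gives a Hilbert-valued parameter $\psi_P$, the SCoDiTE. They estimate it at rate $n^{-1/2}$ when the product of the two nuisance errors is $o_p(n^{-1/2})$. They use the estimate to test
$$H_0:\quad P_{Y(1)\mid X}=P_{Y(0)\mid X}\qquad P_X\text{-a.e.}\tag{1}$$

Their exact statistics need the full covariate Gram matrix. They therefore also propose Nyström versions, with rank of order $n^{1/3}$, $n^{1/4}$ or a power of $\log n$, and leave guarantees for these open. Fast two-sample tests with optimal power are available under spectral decay or other structure (Domingo-Enrich et al., 2023; Carrell et al., 2025; Chatalic et al., 2025). Those results do not say what is possible when the kernel is only known to be bounded, or what the fitted nuisances contribute.

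We answer both questions. Suppose a test may read $m$ entries of the Gram matrix, and the outcome model has error at most $\delta$. Up to logarithms, the smallest detectable value of $\|\psi_P\|$ is $n^{-1/2}+\rho(m,\delta)$, where
$$\rho(m,\delta):=\min\big\{m^{-3/8},\ (\delta/m)^{1/3}\big\}.\tag{2}$$
App. A discusses earlier work and the sources of the ideas we use.

**Our Contributions.**

1. We prove a lower bound of order $\rho(m,\delta)/\log^5 n$ for all adaptive tests. It holds in a randomized trial with a binary outcome and a Gaussian covariate kernel.
2. We give a doubly robust test that attains $n^{-1/2}+\rho(m,\delta)$, with no logarithmic loss and no spectral assumption.
3. We deduce the cost of root-$n$ power for each pair of nuisance rates. We also show that this cost cannot adapt to the actual accuracy of the outcome model.
4. To prove the lower bound, we develop a change-of-variables method for adaptively chosen entries of Gaussian Gram matrices.

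## 2. Preliminaries

### 2.1. Problem Setup

The data are $n$ independent copies of $(X,A,Y)\sim P$, with $A$ binary. We assume consistency, unconfoundedness and overlap. The kernels $k$ on $\mathcal X$ and $\ell$ on $\mathcal Y$ are measurable and bounded by $1$. They have separable RKHSs $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$ and feature maps $K_x,L_y$. Write
$$\pi_P(x)=P(A=1\mid X=x),\qquad \nu_{P,a}(x)=\mathbb E_P[L_Y\mid A=a,X=x].$$
With $U_P=\nu_{P,1}-\nu_{P,0}$, the SCoDiTE is
$$\psi_P=\mathbb E_P[K_X\otimes U_P(X)]\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Y}.$$
Under $H_0$, both $U_P$ and $\psi_P$ vanish.

We treat the nuisance estimates $\hat\pi,\hat\nu_0,\hat\nu_1$ as fixed, as they are after conditioning on a separate training sample. We assume $\eta\le\hat\pi\le1-\eta$ and $\|\hat\nu_a(x)\|\le1$, and put $\hat U=\hat\nu_1-\hat\nu_0$. Let $\mathcal P(\delta_\pi,\delta)$ be the set of laws with
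$$\|\pi_P-\hat\pi\|_{L^2(P_X)}\le\delta_\pi,\qquad \max_a\|\nu_{P,a}-\hat\nu_a\|_{L^2(P_X;\mathcal H_{\mathcal Y})}\le\delta.$$
Throughout,
$$n\le m\le n^2,\qquad n^{-1/2}\le\delta\le1,\qquad \delta_\pi\delta\le n^{-1/2}.\tag{3}$$
The last inequality is a finite-sample version of the product-rate condition of Jain and Luedtke (2026).

### 2.2. Doubly Robust Scores

The one-step estimator is an average of $K_X\otimes W$, where
$$W=\Big(\frac{A}{\hat\pi(X)}-\frac{1-A}{1-\hat\pi(X)}\Big)\big(L_Y-\hat\nu_A(X)\big)+\hat U(X).$$
We have $\|W\|\le b:=2+2/\eta$. Let $w(x)=\mathbb E[W\mid X=x]$ and $\tilde\psi=\mathbb E[K_X\otimes W]$. Direct calculation gives
$$\begin{aligned}
w&=\hat U+\frac{\pi_P}{\hat\pi}(\nu_{P,1}-\hat\nu_1)-\frac{1-\pi_P}{1-\hat\pi}(\nu_{P,0}-\hat\nu_0)\\
&=U_P+(\pi_P-\hat\pi)\Big(\frac{\nu_{P,1}-\hat\nu_1}{\hat\pi}+\frac{\nu_{P,0}-\hat\nu_0}{1-\hat\pi}\Big).
\end{aligned}$$
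Hence, on $\mathcal P(\delta_\pi,\delta)$,
$$\|w\|_{L^2}\le\|\hat U\|_{L^2}+2\delta/\eta,\qquad \|\tilde\psi-\psi_P\|\le 2n^{-1/2}/\eta.\tag{4}$$

### 2.3. Tests on a Budget

A test receives $A_i$, $Y_i$, $\hat\pi(X_i)$, $\hat\nu_0(X_i)$ and $\hat\nu_1(X_i)$ for every $i$. It may compute freely with these, including inner products in $\mathcal H_{\mathcal Y}$. Its only other access to the covariates is to request values $k(X_i,X_j)$.

A test has **budget $m$** if it makes at most $m$ requests. It may be randomized, and each request may depend on everything seen so far. The exact MMD and Wald-type tests have budget $n^2$. A Nyström test with $r$ covariate landmarks sampled from the data has budget $nr$.

## 3. Main Results

### 3.1. A Lower Bound for Adaptive Tests

For the lower bound, let $\mathcal X$ be the unit sphere of the space of square-summable sequences, and let $\mathcal Y=\{-1,1\}$. Take
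$$k(x,x')=e^{-\|x-x'\|^2/2},\quad \ell(y,y')=\mathbf 1\{y=y'\},\quad \hat\pi\equiv\tfrac12,\quad \hat\nu_0=\hat\nu_1\equiv\tfrac12(L_1+L_{-1}).\tag{5}$$

**Theorem 3.1 (Lower bound).** *There are absolute constants $c,C,n_0>0$ with the following property. For $n\ge n_0$, under (3) and (5), there exist a null law $P_0\in\mathcal P(0,0)$ and a finite set $\mathcal Q\subset\mathcal P(0,\delta)$ such that*

1. *$\|\psi_P\|\ge c\,\rho(m,\delta)/\log^5n$ for all $P\in\mathcal Q$, and*
2. *every test with budget $m$ satisfies*
$$\min_{P\in\mathcal Q}P^n(\text{reject})\le P_0^n(\text{reject})+C/\log n.$$

The proof, in App. C, reduces the theorem to a statement about Gaussian Gram matrices.

Put $\lambda=\log m$, and let $D$ be a power of two with $1\le D\le\sqrt m$. Each unit $i\le n$ has a signal vector $z_i\sim N(0,I_D/D)$. For each level $r\in\{1,2,4,\dots,D\}$, it also has a noise vector $\xi_i^r\sim N(0,I_R/R)$, where $R=R_r=r\lceil\lambda^2\rceil$. All these vectors are independent. For $\mu\in\mathbb R^D$ and $i\ne j$, define
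$$F^\mu_{ij}=\langle z_i+\mu,\ z_j+\mu\rangle+\sum_r\langle\xi_i^r,\xi_j^r\rangle.\tag{6}$$

**Proposition 3.2 (Hiding a mean from adaptive queries).** *Let $n\le m$ and $v=1/(\lambda^8m\sqrt D)$. Consider an algorithm that adaptively reads at most $m$ entries of $F^\mu$. Its transcript laws under $\mu=0$ and under $\mu\sim\mathrm{Unif}\{\pm\sqrt v\}^D$ are within $C/\lambda$ in total variation, for an absolute constant $C$.*

The proof is given in App. B. Its idea is as follows. A unit that appears in about $r$ queries can offset the shift $\mu$ by moving its level-$r$ noise vector. The quadratic cost in log density is about $r\|\mu\|^2$, so the total over all units is about $m\|\mu\|^2$. The experiment therefore resembles observing $N(\mu,I_D/m)$, where detection requires $\|\mu\|^2\gtrsim\sqrt D/m$. The main difficulty is that the queried pairs depend on the vectors being moved.

In the causal model built from (6), the outcome model has squared error at most of order $D\|\mu\|^2$. An accurate outcome model thus limits the dimension in which an effect can hide. This produces the second branch of (2).

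### 3.2. A Matching Multilevel Test

The test splits $\|\tilde\psi\|^2$ along nested Nyström subspaces. Later increments cost more per observation, but they have smaller variance and so need fewer observations.

Set $r_0=0$ and $r_j=16^{j-1}$ for $j\ge1$. Let $r=r_J$ be the largest of these that is at most $\min\{\sqrt m/4,(m\delta^2)^{2/3}\}$. For $j\le J$, let $\Pi_j$ project onto the span of $K_{X_1},\dots,K_{X_{r_j}}$, and let $\Pi_{J+1}=I$. Define
$$n_j=\Big\lfloor\min\Big\{\frac n2,\ \frac{m}{4r_j^{3/4}r^{1/4}}\Big\}\Big\rfloor\quad(1\le j\le J),\qquad n_{J+1}=\lfloor\sqrt m/2\rfloor,$$
$$\widehat T_j=\frac1{n_j(n_j-1)}\sum_{\substack{i,i'>n-n_j\\ i\ne i'}}\big\langle(\Pi_j-\Pi_{j-1})K_{X_i},K_{X_{i'}}\big\rangle\,\langle W_i,W_{i'}\rangle.\tag{7}$$
For $j\le J$, we have the closed form $\langle\Pi_jK_x,K_{x'}\rangle=\mathbf k_j(x)^\top\mathbf K_j^+\mathbf k_j(x')$. Here $\mathbf K_j$ is the Gram matrix of the first $r_j$ points, and $\mathbf k_j(x)$ lists their kernel values at $x$.

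> **Algorithm 1: Multilevel test**
>
> **Input:** data, nuisance estimates, budget $m$, error bound $\delta$, level $\alpha$, constant $C_1$.
>
> 1. Reject if $n^{-1}\sum_i\|\hat U(X_i)\|^2>8\delta^2/\alpha$.
> 2. Set $\widehat T=\sum_{j=1}^J\widehat T_j$.
> 3. If $(m\delta^2)^{2/3}>\sqrt m/4$, add $\widehat T_{J+1}$ to $\widehat T$.
> 4. Reject if $\widehat T>C_1\{n^{-1/2}+\rho(m,\delta)\}^2$.

**Theorem 3.3 (Validity and power).** *Fix $\alpha,\beta\in(0,1)$. There are constants $C_1,C_2$, depending only on $\alpha,\beta,\eta$, such that the following holds for $n\ge16$ under (3). For all kernels and nuisance estimates as in Sec. 2.1, Algorithm 1 has budget $m$, and*

1. *(type 1 error control) it rejects with probability at most $\alpha$ under every null law in $\mathcal P(\delta_\pi,\delta)$;*
2. *(power) it rejects with probability at least $1-\beta$ under every $P\in\mathcal P(\delta_\pi,\delta)$ with $\|\psi_P\|\ge C_2\{n^{-1/2}+\rho(m,\delta)\}$.*

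The proof is in App. D. The term $n^{-1/2}$ cannot be removed at any budget: with $X$ constant, the problem contains that of detecting a coin bias of order $n^{-1/2}$. Theorems 3.1 and 3.3 therefore determine the worst-case separation within a factor $O(\log^5n)$.

### 3.3. The Cost of Root-$n$ Power

**Corollary 3.4 (Optimal budget).** *Fix $\gamma\in[0,1/2)$, $\tau\ge1/2-\gamma$ and $\alpha+\beta<1$. Let $e(\gamma)=\min\{4/3,\,3/2-\gamma\}$, and consider the model $\mathcal P(n^{-\tau},n^{-\gamma})$.*

1. *Budget $\lceil n^{e(\gamma)}\rceil$ suffices for level $\alpha$ and power $1-\beta$ against $\|\psi_P\|\ge2C_2n^{-1/2}$.*
2. *For each $B>0$ there is $c_B>0$ with the following property. In the setting (5), let a test have level $\alpha$ and power $1-\beta$ against $\|\psi_P\|\ge Bn^{-1/2}$. Then there is a null law, at which both nuisance estimates are exact, under which the test makes more than $c_Bn^{e(\gamma)}/\log^{15}n$ requests with probability at least $1-\alpha-\beta-o(1)$.*

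The proof is in App. E. Some cases are listed below.

| Outcome model error | Kernel evaluations, up to logarithms |
|---|---|
| $n^{-1/6}$ or larger | $n^{4/3}$ |
| $n^{-1/4}$ | $n^{5/4}$ |
| $n^{-1/3}$ | $n^{7/6}$ |

**Double robustness.** The product-rate condition is symmetric in $\tau$ and $\gamma$, but the budget depends only on $\gamma$. A randomized trial with a poor outcome model needs polynomially more evaluations than an observational study with $\tau=\gamma=1/4$.

**Adaptation.** Part 2 allows data-dependent stopping, and the cost is incurred at a law where the outcome model is perfect. So the saving comes from a guarantee on the error. A test cannot obtain it by checking the fit on the data.

**Rank schedules.** No Nyström test of polylogarithmic rank has uniform root-$n$ power for any $\gamma<1/2$. This is true for every statistic and calibration built on the approximation. At $\gamma=1/4$, its separation is at least $n^{-5/12}$, up to logarithms. Rank $n^{1/4}$ is likewise insufficient whenever $\gamma<1/4$.

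## 4. Discussion

The $n^2$ kernel evaluations used by Jain and Luedtke (2026) can be reduced to $n^{e(\gamma)}$ while keeping root-$n$ separation, and this exponent is optimal. The result concerns uniform power. Our hard laws have dimension growing with $n$, so the result does not preclude Nyström guarantees at a fixed law or under spectral decay.

The budget counts only covariate-kernel evaluations. It omits arithmetic, outcome-side computations and the training of the nuisances. The lower bound does not cover methods that read covariate coordinates, such as random Fourier features.

Algorithm 1 uses a conservative threshold, and we have not analyzed a bootstrap calibration for it. We also do not know whether the logarithmic factor in Theorem 3.1 can be removed.

# Appendix

## A. Extended Related Work

The closest algorithms are for two-sample testing. Domingo-Enrich et al. (2023) and Carrell et al. (2025) use thinning, and Chatalic et al. (2025) use one Nyström projection. Choi et al. (2026) also give a subquadratic minimax test. Domingo-Enrich et al. prove limits for block and incomplete U-statistic tests, which are particular procedures. Cribeiro-Ramallo et al. (2026) prove lower bounds in terms of sample size. The two-sample problem has no nuisance estimates, so the dependence on $\delta$ in (2) does not arise there.

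Cesa-Bianchi et al. (2015) prove lower bounds for kernel learning in the entry-query model. Wishart matrices have been studied under fixed masks by Brennan et al. (2021), and under adaptive matrix–vector queries by Braverman et al. (2020). Proposition 3.2 needs adaptively chosen masks. Acharya et al. (2022) prove testing bounds under adaptive information constraints, but each observation there is measured once, while our tests may return to a unit many times.

Several ingredients are borrowed. The random-sign prior is classical (Ingster and Suslina, 2003). Applying a displacement in both directions to control its linear effect is familiar from Pfister's (1981) proof of the Mermin–Wagner theorem. The allocation in (7) follows the multilevel Monte Carlo principle (Giles, 2008). Lemma D.1 uses the trace-decrement argument from the analysis of pivoted Cholesky (Chen et al., 2025) and Maurey's sampling argument.

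## B. Adaptive Queries to Gaussian Gram Matrices

This appendix proves Proposition 3.2. We first construct volume-preserving maps that change the queried entries by prescribed amounts. We then bound their cost in log density, and finally average over $\mu$.

We may assume that the algorithm is deterministic and that $m$ exceeds a large absolute constant. The constants $c,C$ are absolute and may change between occurrences. An event is *overwhelming* if its complement has probability at most $Ce^{-c\lambda^2}$.

Let $\omega$ collect all the Gaussian vectors, and let $\phi$ be its density. Write $Z$ and $\Xi^r$ for the matrices with rows $z_i$ and $\xi_i^r$. A subscript $I$ selects rows. The queried pairs form a graph $G$ with at most $m$ edges, in which $i$ has neighbor set $N_i$. Put
$$H=\{i:|N_i|>D\},\qquad \mathcal C_r=\{i:r/2<|N_i|\le r\},\qquad \bar n_r=4m/r.$$
Then $|H|\le2m/D$ and $|\mathcal C_r|\le\bar n_r$.

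We use three standard facts.

- **Gaussian matrices** (Davidson and Szarek, 2001, Thm. II.13). Let an $s\times R$ matrix, $s\le R$, have independent $N(0,1/R)$ entries. With probability at least $1-2e^{-Rt^2/2}$, all its singular values are within $\sqrt{s/R}+t$ of $1$.
- **Nets.** The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. The operator norm of a matrix $B$ is at most twice the maximum of $|u^\top Bu'|$ over two such nets.
- **Grothendieck's inequality** (see Pisier, 2012). For a real matrix $B$ and real vectors $f_i,g_j$ of norm at most $1$,
$$\Big|\sum_{i,j}B_{ij}\langle f_i,g_j\rangle\Big|\le2\max_{u_i,u'_j\in\{\pm1\}}|u^\top Bu'|.$$

Let $\mathcal R$ be the event on which both of the following hold:

- for each $r$ and each $I$ with $1\le|I|\le r$, the singular values of $\Xi^r_I$ lie in $[3/4,5/4]$;
- $\|Z_I\|\le3\lambda$ whenever $|I|\le D$.

Define $\mathcal R'\subset\mathcal R$ in the same way, with $[7/8,9/8]$ and $2\lambda$. By the first fact and a union bound, $\mathcal R'$ is overwhelming.

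### B.1. Supporting Lemmas

**Lemma B.1 (Change of variables).** *Run the algorithm on two arrays $F(\omega)$ and $F'(\omega)$, obtaining transcripts $t,t'$ with graphs $G,G'$. For each graph $g$ in a family $\mathcal G$, let $\Phi_g$ be a volume-preserving bijection such that, almost everywhere, $F'(\Phi_g\omega)=F(\omega)$ on the edges of $g$. Put $\mathcal E=\log\phi(\omega)-\log\phi(\Phi_G\omega)$. Then, for measurable $f\ge0$,*
$$\mathbb E\big[\mathbf 1\{G\in\mathcal G\}f(t,\omega)e^{-\mathcal E}\big]=\mathbb E\big[\mathbf 1\{G'\in\mathcal G\}f(t',\Phi_{G'}^{-1}\omega)\big].\tag{8}$$
*In particular, $\mathbb P(G\in\mathcal G,\ \mathcal E<-h)\le e^{-h}$.*

*Proof.* The arrays $F(\omega)$ and $F'(\Phi_g\omega)$ agree on $g$. If the run on either has graph $g$, induction on the queries shows that the two runs coincide. So, up to null sets, $\Phi_g$ maps $\{G=g\}$ onto $\{G'=g\}$ and preserves the transcript. Change variables on each such set and sum over $g$. The last claim follows from (8) with $f=1$ and Markov's inequality. ∎

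**Moving one noise block.** Fix a graph and a level $r$, and drop the superscript $r$. An *instruction* is a pair $M\in\mathbb R^{n\times n}$, $T\in\mathbb R^{n\times R}$ whose rows vanish outside $\mathcal C_r$. Write $M_i=(M_{ij})_{j\in N_i}$, let $T_i$ be row $i$ of $T$, and put $q_i^2=\|M_i\|^2+\|T_i\|^2$.

Visit the vertices $i\in\mathcal C_r$ in increasing order. Let $Q_i$ be the matrix whose rows are the *current* vectors of the neighbors of $i$. Add $V_i$ to $\xi_i$, where
$$a_i=(Q_iQ_i^\top)^{-1}(M_i-Q_iT_i),\qquad V_i=T_i+Q_i^\top a_i.\tag{9}$$
Set $V_i=0$ if the inverse does not exist or $i\notin\mathcal C_r$.

Each step translates one row by a function of the other rows. The whole map is therefore a volume-preserving bijection, and all the inverses exist almost everywhere. The inverse map executes $(-M,-T)$ in decreasing order.

Since $Q_iV_i=M_i$, the inner product on each edge $\{i,j\}$ changes by exactly $M_{ij}+M_{ji}$. The log density decreases by
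$$\mathcal E_r(M,T)=R\sum_i\big(\xi_i^\top V_i+\tfrac12V_i^\top V_i\big).$$
We also use these formulas for complex instructions, with transposes left unconjugated and norms taken to be Hermitian. Call an instruction *admissible* if
$$\sum_{j\in N_i}q_j^2\le c_0^2\quad\text{for all }i\in\mathcal C_r,\qquad c_0:=1/300.$$

On $\mathcal R$, regress each original vector $\xi_i$, $i\in\mathcal C_r$, on its original neighbors:
$$\xi_i=\sum_{j\in N_i}b_{ij}\xi_j+\xi_i^\perp,\qquad \xi_i^\perp\perp\xi_j\quad(j\in N_i).$$
Set $b_{ij}=0$ for $j\notin N_i$. Let $B=(b_{ij}\mathbf 1\{j<i\})_{i,j\in\mathcal C_r}$, and let $\Xi^\perp$ have rows $\xi_i^\perp$. Define
$$\Lambda_r(M,T)=R\sum_{i\in\mathcal C_r}\Big(\sum_jb_{ij}M_{ij}+(\xi_i^\perp)^\top T_i\Big),$$
$$\Theta_{\rm loc}=1+\max_I\|B_{I\times I}\|+\max_I\|\Xi^\perp_I\|,\qquad \Theta_{\rm cut}=\frac1{\bar n_r}\max_{u,u'\in\{\pm1\}^{\mathcal C_r}}|u^\top Bu'|.$$
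Here $I$ ranges over the subsets of $\mathcal C_r$ of size at most $r$.

**Lemma B.2 (Cost of a move).** *On $\mathcal R$, for every admissible real or complex instruction, the inverses in (9) exist and $\|V_i\|\le6q_i$. These two claims hold for any order of visits. For the increasing order,*
$$|\mathcal E_r-\Lambda_r|\le C_0R\,\bar n_r(\Theta_{\rm loc}+\Theta_{\rm cut})\max_iq_i^2,\tag{10}$$
*where $C_0$ is absolute. If at most $r$ of the $q_i$ are nonzero, then also*
$$|\mathcal E_r-\Lambda_r|\le36R\,\Theta_{\rm loc}\sum_iq_i^2.\tag{11}$$

*Proof.* Suppose $\|V_j\|\le6q_j$ for all vertices visited before $i$. Then $\|Q_i-\Xi_{N_i}\|\le6c_0=1/50$. Hence $\|Q_i\|\le1.27$ and $\|Q_iQ_i^\top-\Xi_{N_i}\Xi_{N_i}^\top\|\le1/16$. Since $\Xi_{N_i}\Xi_{N_i}^\top\succeq(9/16)I$, the inverse in (9) exists and has norm at most $2$. This gives $\|a_i\|\le3.3q_i$ and $\|V_i\|\le6q_i$, which completes the induction.

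Row $j$ of $Q_i$ is $\xi_j+\mathbf 1\{j<i\}V_j$. For $j\in N_i$, it follows that $\xi_j^\top V_i=M_{ij}-\mathbf 1\{j<i\}V_j^\top V_i$. Orthogonality gives
$$(\xi_i^\perp)^\top V_i=(\xi_i^\perp)^\top T_i+\sum_{j\in N_i,\,j<i}a_{ij}(\xi_i^\perp)^\top V_j.$$
Substituting both identities into the regression of $\xi_i$ yields the exact formula
$$\frac{\mathcal E_r-\Lambda_r}R=\frac12\sum_iV_i^\top V_i-\sum_{i,j}B_{ij}V_j^\top V_i+\sum_{i\in\mathcal C_r}\ \sum_{j\in N_i,\,j<i}a_{ij}(\xi_i^\perp)^\top V_j.$$

The first term has modulus at most $18\sum q_i^2$. In the third term, only $j\in\mathcal C_r$ contribute. Each such $j$ has at most $r$ neighbors, so
$$\sum_{i\in N_j\cap\mathcal C_r}|(\xi_i^\perp)^\top V_j|^2\le\max_I\|\Xi_I^\perp\|^2\,\|V_j\|^2.$$
By Cauchy–Schwarz, the third term has modulus at most $24\max_I\|\Xi_I^\perp\|\sum q_i^2$.

For the second term, apply Grothendieck's inequality to its real and imaginary parts. This bounds it by $144\,\bar n_r\Theta_{\rm cut}\max q_i^2$, which proves (10). If the nonzero $q_i$ lie in a set $I$ of size at most $r$, the second term is also at most $36\|B_{I\times I}\|\sum q_i^2$. This proves (11). ∎

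So far the graph has been arbitrary. From now on, $G$ is the graph produced by running the algorithm on $F^0(\omega)$. The next lemma handles its dependence on $\omega$.

**Lemma B.3 (Control under adaptivity).** *On an overwhelming event contained in $\mathcal R$, at every level $r$,*
$$\Theta_{\rm loc}+\Theta_{\rm cut}\le C,\qquad \Big|\sum_{i\in\mathcal C_r}\sum_{j\notin H}b_{ij}\Big|\le C\bar n_r.$$

*Proof.* Fix a deterministic real pair $(M,T)$. Apply Lemma B.1 with $F=F^0$ and $F'=F^0-M-M^\top$, taking $\mathcal G$ to be the graphs for which $(M,T)$ is an admissible instruction. Do the same for $(-M,-T)$. Outside an event of probability $2e^{-h}$, admissibility implies $\mathcal E_r(M,T)\ge-h$ and $\mathcal E_r(-M,-T)\ge-h$. Since $\Lambda_r$ is linear, on $\mathcal R$ we then have
$$|\Lambda_r(M,T)|\le h+\text{the applicable bound in (10) or (11)}.\tag{12}$$
We use (12) for three deterministic families, with a union bound over each.

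*Local norms.* For each $I$ of size at most $r$, let $u,u'$ range over a $1/4$-net of the unit vectors supported on $I$. Let $f$ range over a $1/4$-net of the unit sphere of $\mathbb R^R$. Consider the instructions
$$M_{ij}=c_0u_iu'_j\mathbf 1\{j<i\},\ T=0,\qquad\text{and}\qquad M=0,\ T=c_0uf^\top.$$
There are at most $2(n+1)^r9^{r+R}\le e^{3R}$ of them. Each has $\sum q_i^2\le c_0^2$ and is admissible when $I\subset\mathcal C_r$. The values of $\Lambda_r$ are $c_0R\,u^\top Bu'$ and $c_0R\,u^\top\Xi^\perp f$.

Take $h=4R$. Outside an event of probability $2e^{-R}$, (11), (12) and the net bound give
$$\Theta_{\rm loc}\le1+16/c_0+144c_0\Theta_{\rm loc}.$$
Since $144c_0<1$, we obtain $\Theta_{\rm loc}\le C$.

*Cut norm.* Put $s=c_1/r$, where $c_1=\min\{c_0,1/(2C_0)\}$. Take $T=0$ and $M_{ij}=su_iu'_j\mathbf 1\{j<i\}$, where $u,u'\in\{0,\pm1\}^n$ each have at most $\bar n_r$ nonzero entries. There are at most $(2n+1)^{2\bar n_r}\le e^{3\bar n_r\lambda}$ choices. When $u$ is supported on $\mathcal C_r$, we have $q_i^2\le rs^2$, and the instruction is admissible.

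Take $h=4\bar n_r\lambda$. Outside an event of probability $2e^{-\bar n_r\lambda}$, (10) and (12) give
$$sR\bar n_r\Theta_{\rm cut}\le4\bar n_r\lambda+C_0R\bar n_r(\Theta_{\rm loc}+\Theta_{\rm cut})rs^2.$$
Thus $\Theta_{\rm cut}\le4\lambda r/(c_1R)+(\Theta_{\rm loc}+\Theta_{\rm cut})/2$, and so $\Theta_{\rm cut}\le C$.

*The last sum.* Use the same $s$ and $h$, with $T=0$ and $M_{ij}=s\mathbf 1\{i\in I,\ j\notin I'\}$, for all sets $I,I'$ of size at most $\bar n_r$. This family includes $I=\mathcal C_r$, $I'=H$. Dividing (12) by $sR$ gives the claimed bound.

Finally, there are at most $\lambda$ levels, and $R\ge\lambda^2$ and $\bar n_r\ge4\sqrt m$. The intersection of these events with $\mathcal R$ is therefore overwhelming. ∎

**Offsetting the mean.** Put $\chi_i=\mathbf 1\{i\notin H\}$. For a given graph and $\mu$, define $\Phi^\mu$ in two steps. First, in each block $r$, execute the instruction $T=0$ and
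$$M^r_{ij}=-\mathbf 1\{i\in\mathcal C_r\}\big(z_j^\top\mu+\tfrac12\chi_j\,\mu^\top\mu\big).\tag{13}$$
Second, replace $z_i$ by $z_i-\mu$ for each $i\in H$.

This is a volume-preserving bijection. On an edge $\{i,j\}$, the signal part of $F^\mu(\Phi^\mu\omega)$ is $\langle z_i+\chi_i\mu,z_j+\chi_j\mu\rangle$. The noise part has changed by
$$-\big(\chi_iz_j^\top\mu+\chi_jz_i^\top\mu+\chi_i\chi_j\,\mu^\top\mu\big).$$
Hence $F^\mu(\Phi^\mu\omega)=F^0(\omega)$ on the graph, almost everywhere. Lemma B.1 applies with $F'=F^\mu$, with $\mathcal G$ containing all graphs, and with
$$\mathcal E(\mu)=\frac D2\sum_{i\in H}\big(\mu^\top\mu-2z_i^\top\mu\big)+\sum_r\mathcal E_r(M^r,0).\tag{14}$$

**Lemma B.4 (Expansion in the mean).** *Let $\varrho=c_0/(4\lambda\sqrt D)$ and $\Gamma=C\lambda^5m$, for a sufficiently large $C\ge1$. There is an overwhelming event $\mathcal A\subset\mathcal R$ on which $\mathcal E$ is holomorphic on the complex ball $\|\mu\|\le\varrho$. Writing $S=\nabla\mathcal E(0)$ and $\mathbf J=\nabla^2\mathcal E(0)$, we have*

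1. *$|\mathcal E(\mu)-S^\top\mu|\le\Gamma\|\mu\|^2$ throughout this ball, on $\mathcal A$;*
2. *$\max_p|S_p|\le2\lambda\sqrt\Gamma$ on $\mathcal A$;*
3. *$\mathbb E[\mathbf 1_{\mathcal A}(S_p^2-\mathbf J_{pp})]\ge-1$ for every coordinate $p$.*

*Proof.* *Statement 1.* Work on the event of Lemma B.3. For $\|\mu\|\le\varrho$ and $i\in\mathcal C_r$,
$$q_i\le\|Z_{N_i}\mu\|+\tfrac12\sqrt D\|\mu\|^2\le4\lambda\|\mu\|.$$
So (13) is admissible. By Lemma B.2, $\mathcal E$ is a rational function with no poles on the ball.

Since $R\bar n_r\le C\lambda^2m$, (10) gives $|\mathcal E_r-\Lambda_r|\le C\lambda^4m\|\mu\|^2$. Moreover, $\Lambda_r(M^r,0)$ is a linear function of $\mu$ plus
$$-\tfrac12\,\mu^\top\mu\,R\sum_{i\in\mathcal C_r}\sum_{j\notin H}b_{ij}.$$
By Lemma B.3, this last term has modulus at most $C\lambda^2m\|\mu\|^2$. The quadratic part of the first sum in (14) has modulus at most $m\|\mu\|^2$. Summing over at most $\lambda$ levels proves the claim.

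*Statement 2.* Let $h=\lambda/\sqrt\Gamma\le\varrho$, and let $e_p$ be the $p$th coordinate vector. By Lemma B.1, the event that $\mathcal E(\pm he_p)\ge-\lambda^2$ for all $p$ is overwhelming. Let $\mathcal A$ be its intersection with the event of Lemma B.3. On $\mathcal A$, Statement 1 gives $h|S_p|\le\lambda^2+\Gamma h^2=2\lambda^2$.

*Statement 3.* Now let $h=m^{-3}$ and $\mu=\pm he_p$. We first check that $(\Phi^\mu)^{-1}$ maps $\mathcal R'$ into $\mathcal R$, for every graph. Restoring $Z$ changes each $\|Z_I\|$, $|I|\le D$, by at most $\sqrt Dh$. The instructions (13) then have $q_i\le4\lambda h$. By Lemma B.2, undoing them changes the relevant singular values by at most $24\lambda\sqrt Dh<1/8$.

It follows from (8) that $\mathbb E[\mathbf 1_{\mathcal R}e^{-\mathcal E(\mu)}]\ge\mathbb P(\mathcal R')$. On $\mathcal R$, the bounds $\|V_i\|\le24\lambda h$, $\|\xi_i\|\le5/4$ and $\|z_i\|\le3\lambda$ give $|\mathcal E(\mu)|\le C\lambda^4mh\le1$. We may therefore discard $\mathcal R\setminus\mathcal A$ to obtain
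$$\mathbb E\big[\mathbf 1_{\mathcal A}e^{-\mathcal E(\pm he_p)}\big]\ge1-Ce^{-c\lambda^2}.\tag{15}$$

On $\mathcal A$, Statements 1 and 2 show that $|\mathcal E(ue_p)|\le1$ for complex $|u|\le1/m$. Cauchy's estimates then give
$$\tfrac12\big(e^{-\mathcal E(he_p)}+e^{-\mathcal E(-he_p)}\big)=1+\tfrac12h^2(S_p^2-\mathbf J_{pp})+O(h^4m^4).$$
Combining this with (15),
$$\mathbb E[\mathbf 1_{\mathcal A}(S_p^2-\mathbf J_{pp})]\ge-Cm^6e^{-c\lambda^2}-Cm^{-2}\ge-1.\qquad∎$$

### B.2. Proof of Proposition 3.2

Let $\mathcal L$ be the average of $e^{-\mathcal E(\mu)}$ over $\mu\in\{\pm\sqrt v\}^D$. By (8), $\mathbb E\mathcal L=1$, and any transcript event $\mathcal B$ has probability $\mathbb E[\mathbf 1_{\mathcal B}\mathcal L]$ under the mixture. The total variation distance is therefore at most $\mathbb E(1-\mathcal L)_+$.

Work on $\mathcal A$. Every $\mu$ in the prior's support has $\|\mu\|=\sqrt{vD}\le\varrho/2$. By Lemma B.4 and Cauchy's estimates along lines through the origin,
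$$\mathcal E(\mu)=S^\top\mu+\tfrac12\mu^\top\mathbf J\mu+f_3(\mu)+f_4(\mu),$$
where $f_3$ is a homogeneous cubic and
$$\|\mathbf J\|\le2\Gamma,\qquad |f_3(\mu)|\le\Gamma\|\mu\|^3/\varrho,\qquad |f_4(\mu)|\le2\Gamma\|\mu\|^4/\varrho^2.$$

Let $\mathbb E_*$ denote expectation under the prior tilted by $e^{-S^\top\mu}$. Under this law the coordinates of $\mu$ are independent, with means $\bar\mu_p=-\sqrt v\tanh(\sqrt vS_p)$. In particular, $\|\bar\mu\|\le2v\lambda\sqrt{\Gamma D}$. Jensen's inequality gives
$$\log\mathcal L\ge\sum_p\log\cosh(\sqrt vS_p)-\mathbb E_*\big[\tfrac12\mu^\top\mathbf J\mu+f_3(\mu)+f_4(\mu)\big].\tag{16}$$
Put $\epsilon=\lambda^4v^2D\Gamma^2$, so that $\epsilon\le C\lambda^{-2}$. We bound the four terms of (16), using $D^2\le m\le\Gamma$.

*Linear term.* Since $\log\cosh x\ge x^2/2-x^4/12$, the sum in (16) is at least $v\|S\|^2/2-C\epsilon$.

*Quadratic term.* We have
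$$\mathbb E_*[\mu^\top\mathbf J\mu]=v\operatorname{tr}\mathbf J+\sum_{p\ne p'}\mathbf J_{pp'}\bar\mu_p\bar\mu_{p'}.$$
The last sum has modulus at most $2\|\mathbf J\|\|\bar\mu\|^2\le C\epsilon$.

*Cubic term.* The vector $\mu-\bar\mu$ has independent centered coordinates, with third moments $-2\bar\mu_p(v-\bar\mu_p^2)$. Hence
$$|\mathbb E_*f_3(\mu-\bar\mu)|\le2(\Gamma/\varrho)\,v\sqrt D\,\|\bar\mu\|.$$
By polarization, $f_3$ is Lipschitz on the ball of radius $2\sqrt{vD}$, with constant $C\Gamma vD/\varrho$. Thus
$$|\mathbb E_*f_3(\mu)|\le C(\Gamma/\varrho)\,vD\,\|\bar\mu\|\le C\lambda^2v^2D^2\Gamma^{3/2}\le C\epsilon.$$

*Remainder.* We have $|f_4(\mu)|\le C\lambda^2\Gamma v^2D^3\le C\epsilon$.

Together these give $\log\mathcal L\ge\frac v2(\|S\|^2-\operatorname{tr}\mathbf J)-C\epsilon$ on $\mathcal A$. By Statement 3 of Lemma B.4,
$$\mathbb E[\mathbf 1_{\mathcal A}\log\mathcal L]\ge-vD/2-C\epsilon\ge-C\lambda^{-2}.$$
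Finally, $x-1-\log x\ge(1-x)_+^2/2$ for $x>0$. Since $\mathbb E\mathcal L=1$,
$$\tfrac12\mathbb E\big[\mathbf 1_{\mathcal A}(1-\mathcal L)_+^2\big]\le\mathbb P(\mathcal A^c)+C\lambda^{-2}.$$
Hence $\mathbb E(1-\mathcal L)_+\le C/\lambda$. ∎

## C. Proof of Theorem 3.1

Let $D$ be the largest power of two that is at most $\min\{\sqrt m,(m\delta^2)^{2/3}\}$. This minimum is at least $1$ by (3). For $\mu\in\{\pm\sqrt v\}^D$, we have $\|\mu\|^2=\sqrt D/(\lambda^8m)$. Therefore
$$\|\mu\|\ge c\lambda^{-4}\rho(m,\delta),\qquad D\|\mu\|^2\le\lambda^{-8}\delta^2.\tag{17}$$
Also, $\log n\le\lambda\le2\log n$.

**The laws.** Draw the following independently: a uniform sign $\sigma$, a treatment $A\sim\mathrm{Bernoulli}(1/2)$, a tag $\iota$ uniform on $\{1,\dots,n^3\}$, and one unit's vectors $z,(\xi^r)_r$ from (6). With $\kappa=1/(3\lambda)$, put
$$\zeta=\big(z+\mu,(\xi^r)_r\big),\qquad \tilde X=\kappa\sigma\zeta\,\mathbf 1\{\kappa\|\zeta\|\le1\},\qquad X=\Big(\tilde X,\ \sqrt{1-\|\tilde X\|^2}\,e_\iota\Big).$$
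Set $Y(1)=\sigma$ and $Y(0)=-\sigma$. Call the resulting law $P_\mu$, and let $\mathcal Q=\{P_\mu:\mu\in\{\pm\sqrt v\}^D\}$. Every $P_\mu$ has propensity score $1/2$.

When $\mu=0$, the vector $\zeta$ is symmetric, so $X$ is independent of $\sigma$. Thus $P_0$ satisfies $H_0$ and belongs to $\mathcal P(0,0)$.

**Accuracy of the outcome model.** Let $g(X)=\mathbb E[\sigma\mid X]$. Then $U_{P_\mu}=g\cdot(L_1-L_{-1})$ and $\|\nu_{P_\mu,a}(x)-\hat\nu_a(x)\|=|g(x)|/\sqrt2$.

The covariate $X$ is a function of $(\sigma\zeta,\iota)$. By Bayes' rule,
$$\mathbb E[\sigma\mid\sigma\zeta,\iota]=\tanh\big(D\mu^\top\sigma(z+\mu)\big).$$
Jensen's inequality and (17) give $\mathbb Eg(X)^2\le D\|\mu\|^2+D^2\|\mu\|^4\le\delta^2$. Hence $\mathcal Q\subset\mathcal P(0,\delta)$.

**Statement 1.** On the unit sphere, $k(x,x')=e^{-1}\sum_{p\ge0}\langle x,x'\rangle^p/p!$, and each summand is a positive semidefinite kernel. Keeping only $p=1$ gives
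$$\|\psi_{P_\mu}\|^2=2\|\mathbb E[\sigma K_X]\|^2\ge\frac2e\,\|\mathbb E[\sigma\tilde X]\|^2.$$
Now $\mathbb E[\sigma\tilde X]=\kappa\big(\mu-\mathbb E[\zeta\mathbf 1\{\kappa\|\zeta\|>1\}]\big)$. On $\mathcal R'$, no unit is truncated, because $\|\zeta\|^2\le(2\lambda+1)^2+2\lambda\le9\lambda^2$. By Cauchy–Schwarz, the truncated expectation has norm at most $C\lambda e^{-c\lambda^2}\le\|\mu\|/2$. Thus $\|\psi_{P_\mu}\|\ge c\|\mu\|/\lambda$, and (17) gives the claim.

**Statement 2.** With probability at least $1-n^{-1}-Ce^{-c\lambda^2}$, the $n$ tags are distinct and no unit is truncated. On this event,
$$k(X_i,X_i)=1,\qquad k(X_i,X_j)=\exp\big(\kappa^2\sigma_i\sigma_jF^\mu_{ij}-1\big)\quad(i\ne j).$$
All information that the test receives for free is a function of $(A_i,\sigma_i)_{i\le n}$. These variables are independent of the Gaussian vectors, and their law does not depend on $\mu$.

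Condition on them and on the test's internal randomness, and answer each request by the displayed formulas. This gives an algorithm that reads at most $m$ entries of $F^\mu$ and agrees with the test on the event above. By Proposition 3.2, the average rejection probability over $\mathcal Q$ is at most $P_0^n(\text{reject})+C/\log n$. ∎

## D. Guarantees for the Multilevel Test

In this appendix, constants may depend on $\alpha,\beta,\eta$. Projections on $\mathcal H_{\mathcal X}$ act on the first factor of the tensor product.

### D.1. Supporting Lemma

Let $\Pi^{(t)}$ project onto the span of $K_{X_1},\dots,K_{X_t}$. Put
$$\Sigma_t=(I-\Pi^{(t)})\,\mathbb E[K_X\otimes K_X]\,(I-\Pi^{(t)}).$$

**Lemma D.1 (Nyström residuals).** *We have $\mathbb E\|\Sigma_t\|_{\rm HS}^2\le1/(t+1)$ for $t\ge0$, and $\mathbb E\|(I-\Pi^{(t)})\tilde\psi\|^2\le\|w\|_{L^2}^2/t$ for $t\ge1$.*

*Proof.* Let $f=(I-\Pi^{(t)})K_{X_{t+1}}$, so that $\|f\|\le1$. If $f\ne0$, then
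$$\operatorname{tr}\Sigma_t-\operatorname{tr}\Sigma_{t+1}=\frac{\langle f,\Sigma_tf\rangle}{\|f\|^2}\ge\langle f,\Sigma_tf\rangle.$$
The inequality between the outer terms also holds when $f=0$. Given $X_1,\dots,X_t$, the right side has mean $\|\Sigma_t\|_{\rm HS}^2$. Telescoping gives $\sum_t\mathbb E\|\Sigma_t\|_{\rm HS}^2\le1$. The summands are nonincreasing, because $\Sigma_{t+1}$ is a compression of $\Sigma_t$. This proves the first bound.

For the second, consider $t^{-1}\sum_{i\le t}K_{X_i}\otimes w(X_i)$. It lies in the range of $\Pi^{(t)}$, has mean $\tilde\psi$, and has total variance at most $\|w\|_{L^2}^2/t$. ∎

### D.2. Proof of Theorem 3.3

Write $\rho=\rho(m,\delta)$ and $\epsilon=n^{-1/2}+\rho$. By (3), $r\le n/4$ and $2\le n_j\le n/2$. The landmarks are therefore disjoint from the observations used in (7).

**Budget.** The landmark Gram matrix costs $r^2\le m/16$. Levels $1,\dots,J$ cost
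$$\sum_{j\le J}n_jr_j\le\frac m4\sum_{j\le J}(r_j/r)^{1/4}\le\frac m2.$$
Level $J+1$ costs at most $n_{J+1}^2+n_{J+1}r\le3m/8$. The total is less than $m$.

**Mean and variance.** Condition on the landmarks. Put $\varphi_j=(\Pi_j-\Pi_{j-1})K_X\otimes W$ and $\tilde\psi_j=\mathbb E\varphi_j$. For an independent copy $\varphi_j'$,
$$\|\mathbb E[\varphi_j\otimes\varphi_j]\|_{\rm HS}^2=\mathbb E\langle\varphi_j,\varphi_j'\rangle^2\le b^4\|\Sigma_{r_{j-1}}\|_{\rm HS}^2.$$
Let $s_j=b^2\|\Sigma_{r_{j-1}}\|_{\rm HS}/n_j$. The U-statistic $\widehat T_j$ has mean $\|\tilde\psi_j\|^2$, and its variance is at most
$$\frac4{n_j}\mathbb E\langle\varphi_j,\tilde\psi_j\rangle^2+\frac{2\,\mathbb E\langle\varphi_j,\varphi'_j\rangle^2}{n_j(n_j-1)}\le4s_j\|\tilde\psi_j\|^2+4s_j^2.$$

Let $s$ be the sum of the $s_j$ over the levels used, and let $\Pi$ be the last projection used. The $\tilde\psi_j$ are orthogonal. Minkowski's inequality and Cauchy–Schwarz show that, given the landmarks,
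$$\mathbb E\widehat T=\|\Pi\tilde\psi\|^2,\qquad \operatorname{sd}(\widehat T)\le2\sqrt s\,\|\Pi\tilde\psi\|+2s.\tag{18}$$

Now average over the landmarks. By Lemma D.1,
$$\sum_{j\le J}\mathbb Es_j\le C\sum_{j\le J}r_j^{-1/2}\Big(\frac1n+\frac{r_j^{3/4}r^{1/4}}m\Big)\le C\Big(\frac1n+\frac{\sqrt r}m\Big)\le C\epsilon^2.$$
If level $J+1$ is used, then $r\ge\sqrt m/64$ and $m^{-3/4}\le2\rho^2$. In that case $\mathbb Es_{J+1}\le C(rm)^{-1/2}\le C\epsilon^2$, and $\Pi=I$. If it is not used, then $r\ge(m\delta^2)^{2/3}/16$, so $\delta^2/r\le16\rho^2$. In both cases, Lemma D.1 gives
$$\mathbb Es\le C\epsilon^2,\qquad \mathbb E\|(I-\Pi)\tilde\psi\|^2\le16\epsilon^2\|w\|_{L^2}^2/\delta^2.\tag{19}$$

**Statement 1.** Under $H_0$, $\|\hat U\|_{L^2}\le2\delta$. By Markov's inequality, Step 1 rejects with probability at most $\alpha/2$. By (4), $\|\tilde\psi\|\le C\epsilon$, so (18) and (19) give $\mathbb E|\widehat T|\le C\epsilon^2$. For $C_1$ large enough, Step 4 also rejects with probability at most $\alpha/2$.

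**Statement 2.** Put $u^2=\|\hat U\|_{L^2}^2$ and $C_3=16\max\{1/\alpha,1/\beta\}$.

First suppose $u^2>C_3\delta^2$. Since $\|\hat U(x)\|^2\le4$, the average in Step 1 has variance at most $4u^2/n$. It falls below $u^2/2$ with probability at most $16/(nu^2)\le\beta$. As $u^2/2>8\delta^2/\alpha$, Step 1 rejects with probability at least $1-\beta$.

Now suppose $u^2\le C_3\delta^2$. Then $\|w\|_{L^2}\le C\delta$ by (4). By (4), (19) and Markov's inequality, with probability at least $1-\beta/2$ the landmarks satisfy
$$s\le C\epsilon^2,\qquad \|\Pi\tilde\psi\|\ge\|\psi_P\|-C\epsilon\ge(C_2-C)\epsilon.$$
For $C_2$ large enough, (18) and Chebyshev's inequality then give $\widehat T\ge\|\Pi\tilde\psi\|^2/2>C_1\epsilon^2$, with conditional probability at least $1-\beta/2$. ∎

## E. Proof of Corollary 3.4

If $m\ge n^{e(\gamma)}$, then $\rho(m,n^{-\gamma})\le n^{-1/2}$. Part 1 follows from Theorem 3.3.

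For Part 2, let $m=\lfloor c_Bn^{e(\gamma)}/\log^{15}n\rfloor$ with $c_B\le1$. Since $e(\gamma)>1$, we have $n\le m\le n^2$ for large $n$. Moreover,
$$\rho(m,n^{-\gamma})\ge c_B^{-1/3}n^{-1/2}\log^5n.$$
For $c_B$ small enough, every law in the set $\mathcal Q$ of Theorem 3.1 therefore has $\|\psi_P\|\ge Bn^{-1/2}$.

Let $p$ be the probability under $P_0$ that the given test makes more than $m$ requests. Modify the test so that it stops and rejects when it would make request $m+1$. The modified test has budget $m$ and power at least $1-\beta$ on $\mathcal Q$. Under $P_0$, it rejects with probability at most $\alpha+p$. Theorem 3.1 gives $1-\beta\le\alpha+p+C/\log n$, as claimed. ∎
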